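# Sliced inverse regression and the asymptotic minimax risk for a single index with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider models where the response depends on $p$ covariates through one linear index, the complementary coordinates are normal, and the covariance matrix is unknown. The sample size $N$ satisfies $p/N\to\kappa\in(0,1)$. Under a regularity condition on the density of the index given the response, we find the limit of the minimax risk for estimating the index, for all but countably many $\kappa$. The limit is attained by a randomized, computationally impractical estimate that does not use the link function. Sliced inverse regression, when its population slice means differ, attains the limit exactly when the covariates given the response are normal with a common covariance matrix and a mean that is constant on each slice. This is the model in which it is the maximum likelihood procedure.

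*Keywords:* Sliced inverse regression; Minimax estimates; Affine equivariance; High-dimensional asymptotics

## 1. Introduction

The regression of a response $y$ on many covariates $x\in\mathbb R^p$ becomes manageable when $y$ depends on $x$ through a few linear combinations. With one combination, the model of Li (1991) is

$$y=g(\beta'x,\varepsilon),\tag{1}$$

where the link $g$ is unknown and $\varepsilon$ is independent of $x$. Li proposed to estimate the direction of $\beta$ by sliced inverse regression (SIR), which compares the means of $x$ in slices determined by $y$.

Szretter and Yohai (2009) proved that SIR is the maximum likelihood procedure when the slices are normal samples with a common covariance matrix; see also Cook (2007) and Cook and Forzani (2008). SIR is used far outside that model, and this raises two questions. What is the best possible accuracy for a given link, when neither the link nor the covariance matrix is known? For which models does SIR reach it?

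Lin et al. (2018) showed that SIR is consistent only when $p/N\to0$. Lin et al. (2021) and Huang et al. (2023) obtained minimax rates, up to constant factors, over classes of links. These results do not distinguish between procedures when $p$ is proportional to $N$. In that regime Barbier et al. (2019) found the exact Bayes risk when the link and the covariance matrix are both known.

In this paper we answer both questions for a single index, when the complementary coordinates are normal, a density condition holds, and $p/N\to\kappa\in(0,1)$. For all but countably many $\kappa$, the minimax risk converges to $1/(1+r)$, where $r$ maximizes an explicit function of one variable. Not knowing the link has no asymptotic cost. We also prove a converse, in terms of risk, to the theorem of Szretter and Yohai: provided the slice means differ, their model is the only one in which SIR is asymptotically minimax.

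Section 2 describes the model and the SIR algorithm. Section 3 states the results and relates them to earlier work. The proofs are in the Appendix.

## 2. The single index model and the SIR algorithm

Let $(u,y)$ have a distribution $P$ on $\mathbb R^2$ with $Eu=0$ and $Eu^2=1$. We observe $N$ independent copies of $(x,y)$, where

$$x=a+\Gamma\begin{pmatrix}u\\ z\end{pmatrix},\qquad z\sim \mathrm N_{p-1}(0,I)\ \text{ independent of }(u,y).\tag{2}$$

The vector $a$ and the nonsingular matrix $\Gamma$ are unknown. The covariance matrix of $x$ is $\Psi=\Gamma\Gamma'$. If $\beta'$ is the first row of $\Gamma^{-1}$, then $u=\beta'(x-a)$ and (1) holds. Model (2) includes (1) with normal covariates and any link. It also includes the model of Szretter and Yohai with means on a line.

Let $\nu$ be the distribution of $y$. We keep $P$ fixed as $N\to\infty$ and make the following assumption.

**(A)** Given $y$, the index $u$ has a density $f(u|y)$ which is lower semicontinuous on $\mathbb R\times\operatorname{supp}\nu$, and $E\log^+f(u|y)<\infty$.

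For example, (A) holds when $y$ is categorical with finitely many values and the conditional densities are bounded and piecewise continuous. It also holds when $u$ is normal and $y=g(u)+\varepsilon$, with $g$ continuous, $Eg(u)^2<\infty$ and $\varepsilon$ nondegenerate normal.

Following Li (1991), we measure the accuracy of $b\ne0$ by the squared population correlation

$$R^2(b)=\frac{(b'\Psi\beta)^2}{(b'\Psi b)(\beta'\Psi\beta)} .$$

The minimax risk is

$$\mathcal R_N(P)=\inf_{\hat b}\ \sup_{a,\Gamma}\ E\{1-R^2(\hat b)\}.$$

The infimum is over all estimates, including randomized ones and those that use $P$.

The SIR algorithm has three steps.

1. Partition the line into fixed intervals $A_1,\dots,A_H$ of positive $\nu$-probability.
2. Compute the sample covariance matrix $\hat\Psi$ and the between-slice matrix $B=N^{-1}\sum_h n_h(\bar x_h-\bar x)(\bar x_h-\bar x)'$. Here $n_h$ and $\bar x_h$ are the size and mean of slice $h$.
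3. Let $\hat\beta_{\rm SIR}$ maximize $b'Bb/b'\hat\Psi b$.

Put $\lambda=\operatorname{var}E(u|y)$, and let $\lambda_S$ be the same variance with $y$ replaced by the number of its slice. The supremum of $\lambda_S$ over all slicings is $\lambda$, and (A) implies $\lambda<1$.

## 3. The SIR estimate as a minimax procedure

Throughout, $Z$ is a standard normal variable independent of all the others. For $r\ge0$, let $I(r)$ be the conditional mutual information between $u$ and $\sqrt r\,u+Z$ given $y$. Define

$$\Phi(r)=(1-\kappa)\log\Big(1+\frac r{1-\kappa}\Big)-2I(r).\tag{3}$$

Under (A), $\Phi$ is continuous and tends to $-\infty$. Call $r_-$ and $r_+$ its smallest and largest maximizers.

**Theorem 1.** *Assume (2) and (A), and let $p/N\to\kappa\in(0,1)$. Then:*

(a) $\liminf\mathcal R_N(P)\ge 1/(1+r_+)$.

(b) *There is a sequence of randomized affine equivariant estimates $\hat b_N$, depending on $\kappa$ but not on $P$, such that for every $P$ satisfying (A),*

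$$\limsup\ \sup_{a,\Gamma}E\{1-R^2(\hat b_N)\}\le 1/(1+r_-).$$

(c) *For each $P$, $r_-=r_+$ for all but countably many $\kappa$. Whenever this equality holds, $\mathcal R_N(P)\to1/(1+r_+)$.*

The next theorem compares SIR with this bound. It has no exceptional values of $\kappa$.

**Theorem 2.** *Under the assumptions of Theorem 1, take a slicing with $\lambda_S>0$, and put*

$$r_S=\frac{(1-\kappa)\lambda_S}{\kappa(1-\lambda_S)},\qquad r_0=\frac{(1-\kappa)\lambda}{\kappa(1-\lambda)} .$$

(a) *The risk of SIR does not depend on $(a,\Gamma)$ and converges to $1/(1+r_S)$.*

(b) *If $x$ given $y$ is normal with a covariance matrix that does not depend on $y$, then $r_-=r_+=r_0$. Otherwise $r_->r_0$.*

(c) *The risk of SIR minus $\mathcal R_N(P)$ tends to zero if and only if there are $\mu_1,\dots,\mu_H$ and $\Sigma$ such that $x$ given $y$ is $\mathrm N_p(\mu_h,\Sigma)$ for $y\in A_h$.*

**Remark 1.** Suppose that $y$ is categorical and $u$ is normal with variance $v_h$ in class $h$. Then $2I(r)=\sum_hP(y=h)\log(1+rv_h)$. Take two equally likely classes with $v_1=0.1$, $v_2=0.9$, and let $\kappa=1/2$. SIR has limiting $R^2=0.5$. The maximizer of (3) solves $r^2+r=50/9$, so the best attainable value is $R^2\approx0.656$.

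**Remark 2.** Suppose that $x$ is marginally normal. If $r_-=r_0>0$, part (b) makes $u$ the sum of $E(u|y)$ and an independent normal variable. By Cramér's theorem $E(u|y)$ is normal. Thus a function of $y$ follows a linear regression on $x$ with normal errors. For every other link with $\lambda>0$, the limiting risk of SIR stays above the minimax risk however fine the slices are.

**Remark 3.** For normal covariates with $\Psi=I$ and a known link, the result of Barbier et al. (2019) involves $(1-\kappa)\log(1+r)+\kappa r/(1+r)-2I(r)$ in place of (3). Its derivative exceeds $\Phi'(r)$ by $\kappa^2r/\{(1+r)^2(1-\kappa+r)\}$. Its maximizers are therefore strictly larger than $r_+$ when $r_+>0$, so an unknown covariance matrix has a cost.

Maillard et al. (2020) and Zhang et al. (2026) study Bayes estimation with a known link and an orthogonally invariant design. Taheri et al. (2020) compare least squares with the best convex loss for binary responses. Dicker (2013) treats equivariant prediction in the linear model with arbitrary covariance.

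Our proof uses the theorem of Barbier et al. as an ingredient. The main additional step is Lemma 5: replacing the covariate matrix by a suitable random basis of its column space turns any unknown covariance matrix into, essentially, $I-\kappa\theta\theta'$, with $\theta$ the index direction. This covariance structure is then shown to be least favourable. Priors with rank one perturbations of the covariance matrix go back to Kiefer and Schwartz (1965); see also Verzelen and Gassiat (2018). The reduction to the column space also appears in Davis et al. (2021).

**Remark 4.** The estimate in Theorem 1(b) searches exponentially many candidates, and its convergence is proved for each fixed $P$. We make no claim about fast algorithms or about two or more indices.

## Appendix

We write w.h.p. for "with probability tending to one". A *list* is a finite set of nonzero vectors computed from the data and from independent random numbers. Norms and cosines are Euclidean, and $\phi$ is the standard normal density.

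Lemma 1 is rejection sampling, in the spirit of Harsha et al. (2010). Together with Lemma 2, it removes small amounts of unavailable information.

**Lemma 1.** *Let $S$ have conditional distribution $\mu$ given a random element $\Xi$. Let $\mu_0$ depend only on an observed part of $\Xi$. Suppose that $\mu\ll\mu_0$ and $(d\mu/d\mu_0)(S)\le e^{\epsilon n}$ w.h.p., where $\epsilon>0$. Make $\lceil e^{2\epsilon n}\rceil$ independent draws from $\mu_0$. Then $S$ can be constructed, without changing the distribution of $(\Xi,S)$, so that w.h.p. it is one of the draws.*

*Proof.* Let $\mathcal B=\{d\mu/d\mu_0\le e^{\epsilon n}\}$, so that $\mu(\mathcal B)\to1$ in probability. Accept a draw $s$ with probability $e^{-\epsilon n}(d\mu/d\mu_0)(s)1_{\mathcal B}(s)$. Each draw is accepted with probability $e^{-\epsilon n}\mu(\mathcal B)$, so w.h.p. some draw is accepted. The first accepted draw has distribution $\mu(\cdot|\mathcal B)$, which is within $1-\mu(\mathcal B)$ of $\mu$ in total variation. □

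**Lemma 2.** *There is an affine equivariant rule, not depending on $P$, which uses $m$ observations from (2) to select $\hat b$ from an independent list $\mathcal L$, with the following property. Unless $u$ is normal and independent of $y$, for each $\eta>0$ there is $c_0=c_0(P,\eta)>0$ such that, if $m\to\infty$ and $\log|\mathcal L|\le c_0m$, then w.h.p.*

$$R^2(\hat b)\ge\max_{b\in\mathcal L}R^2(b)-\eta .$$

*Proof.* For a distribution of $(t,y)$ define

$$D=\int_{\mathbb R}\int_0^\infty\big|E\{(e^{i\tau t}-e^{-\tau^2/2})1_{y\le y_0}\}\big|^2\,\frac{e^{-\tau^2}}{\tau}\,d\tau\,\phi(y_0)\,dy_0 .$$

Let $D(c)$ be its value for $t=cu+\sqrt{1-c^2}Z$. Put $K(\tau,y_0)=e^{\tau^2/2}E(e^{i\tau u}1_{y\le y_0})-P(y\le y_0)$. Then $D(0)=0$, and a change of variable gives

$$D(c)=\int_{\mathbb R}\int_0^\infty|K(\tau,y_0)|^2\,\frac{e^{-2\tau^2/c^2}}{\tau}\,d\tau\,\phi(y_0)\,dy_0 .$$

Outside the excluded case, $K$ does not vanish almost everywhere. Hence $D(c)$ is a continuous, strictly increasing function of $c^2$.

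For $t\in\mathbb R^m$, let $\hat D(t)$ be the value of $D$ at the empirical distribution of the $(t_i,y_i)$. The rule standardizes the values $b'x_i$ by their sample mean and standard deviation, and selects the $b$ with the largest $\hat D$.

Up to location and scale, $b'x_i$ equals $t_i^b=c_bu_i+\sqrt{1-c_b^2}\,Z_i^b$. Here $c_b^2=R^2(b)$, and the $Z^b_i$, $1\le i\le m$, are independent standard normals, independent of the $(u_i,y_i)$. The function $\hat D$, the sample mean and the root mean square are all $4m^{-1/2}$-Lipschitz in $t$.

Condition on the $(u_i,y_i)$. By Gaussian concentration and a union bound, w.h.p. these three statistics of $t^b$ are within $C\sqrt{c_0}$ of their conditional expectations for all $b\in\mathcal L$. These expectations converge in probability to $D(c_b)$, $0$ and $1$. The convergence holds for fixed $c_b$ by the law of large numbers, and it is uniform in $c_b$ by the Lipschitz bound.

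Thus standardization changes $\hat D$ by at most $C'\sqrt{c_0}$ when $c_0$ is small. Strict monotonicity of $D$ completes the proof. □

For a sample of size $m$, let $X$ be the $m\times p$ matrix of centered covariates and $\mathcal X$ its column space. Let $U$ have entries $u_i-\bar u$, and put $e=U/|U|$. Given the $(u_i,y_i)$, the space $\mathcal X$ is spanned by $e$ and a uniformly distributed $(p-1)$-dimensional subspace of $\{\mathbf 1,e\}^\perp$.

A $d\times d$ matrix $T$ with density proportional to $|\det T|^{k-d}\exp(-\operatorname{tr}T'T/2)$ will be called a *Wishart factor with $k$ degrees of freedom*. Its singular values are distributed as those of a $k\times d$ standard normal matrix. For a fixed unit vector $\omega$, $|T^{-1}\omega|^{-2}$ is $\chi^2_{k-d+1}$.

**Lemma 3.** *Suppose that $p/m\to\kappa\in(0,1)$ and $|U|^2/m\to\sigma^2>0$ in probability. Let $v\in\mathcal X$, $v\neq0$, be a function of $\mathcal X$, the $(u_i,y_i)$ and independent random numbers. If $Xb=v$ and $q=\cos^2(v,e)$, then*

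$$R^2(b)=\frac{(1-\kappa)q}{(1-\kappa)q+\sigma^2(1-q)}+o_P(1).$$

*Proof.* Take $|v|=1$. Choose an orthonormal basis $Q$ of $\mathcal X\cap e^\perp$ as a function of $(\mathcal X,e)$. The centered matrix of the $z_i$ is $e\xi'+QT$. Here $\xi$ is standard normal and $T$ is a Wishart factor with $m-2$ degrees of freedom. They are independent of each other and of $(\mathcal X,U,v)$.

Write $\Gamma'b=(b_1,b_2')'$, so that $R^2(b)=b_1^2/(b_1^2+|b_2|^2)$. The equation $Xb=v$ becomes

$$Tb_2=Q'v,\qquad b_1|U|+\xi'b_2=e'v .$$

Therefore $m|b_2|^2=(1-q)/(1-\kappa)+o_P(1)$ and $\xi'b_2=o_P(1)$. It follows that $mb_1^2=q/\sigma^2+o_P(1)$. □

We next state the result of Barbier et al. (2019, Theorems 1 and 2 and Proposition 1), specialized to a normal prior and finitely many outputs.

*Let $w,x_1,\dots,x_{n'}$ be independent $\mathrm N_p(0,I)$, with $n'/p\to\alpha$. Given these vectors, let $o_i\in\{0,\dots,H\}$ be independent with $P(o_i=h)=\pi_h(w'x_i/\sqrt p)$. The functions $\pi_h$ are piecewise continuous and not all almost everywhere constant. Put $\pi_h^q(v)=E\pi_h(\sqrt q\,v+\sqrt{1-q}\,Z)$. For almost every $\alpha>0$, the function*

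$$\tfrac12\{q+\log(1-q)\}+\alpha\sum_h\int\pi_h^q(v)\log\pi_h^q(v)\,\phi(v)\,dv,\qquad 0\le q<1,\tag{4}$$

*has a unique maximizer $q^*$. In that case a draw $w^1$ from the posterior distribution of $w$, given the $(x_i,o_i)$, satisfies $|w'w^1|/p\to q^*$ in probability.*

Let $w^1,\dots,w^k$ be conditionally independent posterior draws. Each pair of them is distributed as $(w,w^1)$. So, for all choices of signs,

$$\Big|\sum_i\pm w^i\Big|^2\Big/p\le k+k^2q^*+o_P(1).$$

This has two consequences.

(i) *Every estimate satisfies $\cos^2(\hat b,w)\le q^*+o_P(1)$.* Otherwise $\cos^2(\hat b,w)\ge q^*+\eta$ with probability at least $c>0$ along a subsequence. By Jensen's inequality the same inequality holds for all $k$ draws simultaneously with probability at least $c^k$. Suitable signs then give $|\sum\pm w^i|^2/p\ge k^2(q^*+\eta)-o_P(1)$, which is impossible for $k>1/\eta$.

(ii) *One of the signed sums has squared cosine with $w$ at least $q^*-1/k-o_P(1)$.* This follows by taking the signs of the $w'w^i$.

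For a distribution $F$ of a pair $(t,y)$, let $J_F(q)$ be the Kullback–Leibler divergence of the distribution of $(\sqrt q\,t+\sqrt{1-q}\,Z,\ y)$ from the product of $\mathrm N(0,1)$ and the distribution of $y$. By data processing, $0\le J_F(q)\le J_F(1)$. Put

$$G(q;F,\kappa)=\kappa\{q+\log(1-q)\}+2J_F(q),$$

and let $q_-(F,\kappa)$ and $q_+(F,\kappa)$ be its smallest and largest maximizers.

Suppose that $t=su+\text{constant}$, and put $r=s^2q/(1-q)$. The conditional entropy of $\sqrt q\,t+\sqrt{1-q}\,Z$ given $y$ is $I(r)+\frac12\log\{2\pi e(1-q)\}$. Consequently

$$G(q;F,\kappa)=-2I(r)-(1-\kappa)\log(1-q)+q(Et^2-1+\kappa).\tag{5}$$

For $t=\sqrt{1-\kappa}\,u$ the last term vanishes and $G=\Phi(r)$. In this case (A) gives $J_F(1)<\infty$, so $\Phi(r)\to-\infty$. The extreme maximizers are $q_\pm=r_\pm/(1-\kappa+r_\pm)$.

A *step distribution* is a distribution of $(t,h)$, with finitely many labels $h$, whose densities $F_h(t)$ are step functions with bounded support. For such an $F$ we define an auxiliary experiment $\mathcal E(F,n)$. The parameter is $w\sim\mathrm N_p(0,I)$. Given $w$, there are $n$ independent observations $(x_i,h_i)$. The pair $(w'x_i/\sqrt p,h_i)$ has distribution $F$, and the projection of $x_i$ on $w^\perp$ is an independent standard normal vector of that subspace.

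**Lemma 4.** *Let $F$ be a step distribution with $Et^2<1$. Consider $\mathcal E(F,n)$ with $p/n\to\kappa\in(0,1)$, and let $\epsilon,\eta>0$.*

(a) *If $0<\kappa'<\kappa$, then w.h.p. all members $b$ of any given list of size at most $e^{\epsilon n}$ satisfy*

$$\cos^2(b,w)\le q_+(F,\kappa')+\frac{C}{1-Et^2}\sqrt{\frac{\epsilon}{\kappa-\kappa'}},$$

*where $C$ is an absolute constant.*

(b) *There is a list of size at most $e^{\epsilon n}$ which w.h.p. contains $b$ with $\cos^2(b,w)\ge q_-(F,\kappa)-\eta$.*

*Proof.* Put $\ell_h=F_h/\phi$ and $\ell=\sum_h\ell_h$, and let $L$ be an upper bound for $\ell$. For $\gamma\le1/(2L)$, apply the quoted theorem with

$$\pi_h=\gamma\ell_h\quad(h\ge1),\qquad\pi_0=1-\gamma\ell,\qquad\alpha=1/(\gamma\tilde\kappa).$$

The function $E\ell_h(\sqrt q\,v+\sqrt{1-q}Z)$ is the density, relative to $\phi$, of $(\sqrt q\,t+\sqrt{1-q}Z,h)$. The term $h=0$ of the sum in (4) equals $-\gamma+O(\gamma^2L^2)$. Hence, up to an additive constant and uniformly in $q$, (4) equals

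$$\{G(q;F,\tilde\kappa)+O(\gamma L^2)\}/(2\tilde\kappa).$$

Given $\kappa_0>0$, we can therefore take $\gamma$ arbitrarily small and $\tilde\kappa$ arbitrarily close to $\kappa_0$, on either side, so that $q^*$ is unique and arbitrarily close to the set of maximizers of $G(\cdot;F,\kappa_0)$.

Call an observation *active* if $o_i\ne0$, and put $\rho=|w|/\sqrt p=1+O_P(n^{-1/2})$. There are $(1+o_P(1))p/\tilde\kappa$ active observations. Given $w$, they are independent and distributed as in $\mathcal E(F,\cdot)$, except that $F_h(t)$ is multiplied by a factor proportional to $\exp\{t^2(1-\rho^{-2})/2\}$.

The normalized factor is $1+O(|\rho-1|)$ on the support of $F$. Thus the conditional $\chi^2$ divergences, in both directions, between $n$ active observations and $\mathcal E(F,n)$ are $O_P(1)$. The two experiments have the same events of probability tending to one, and we may prove the lemma for active observations.

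*Proof of (a):* We may assume $\epsilon\le\kappa-\kappa'$. Take $\tilde\kappa$ near $\kappa'$. W.h.p. there are at least $n+m$ active observations, where $m=\lfloor(\kappa-\kappa')n/2\rfloor$. Compute the list from the first $n$, and scale its members to norm one. Select the member for which $b'x_i$ has the smallest root mean square over the next $m$.

Given $w$ and the $w'x_i$, this root mean square is an $m^{-1/2}$-Lipschitz function of a standard normal vector. Uniformly in $b$, its expectation is

$$\{1-(1-Et^2)\cos^2(b,w)\}^{1/2}+o_P(1).$$

By concentration and a union bound, w.h.p. all deviations are at most a constant times $\sqrt{\epsilon/(\kappa-\kappa')}$. So the squared cosine of the selected vector falls short of the largest in the list by at most the second term in (a). Now apply (i), enlarging $C$ to absorb the error in $q^*$.

*Proof of (b):* Take $\tilde\kappa$ slightly larger than $\kappa$, so that w.h.p. at most $n$ observations are active. To turn $n$ given active observations into a data set for the quoted theorem, we need only the number of them to be used and the inactive vectors $x_i$.

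Given $w$, an inactive vector has density proportional to $1-\gamma\ell(w'x/\sqrt p)$ relative to $\mathrm N_p(0,I)$. Its Kullback–Leibler divergence from $\mathrm N_p(0,I)$ is at most $4\gamma^2L^2$, and there are at most $n/\gamma$ such vectors. Let $\mu_0$ choose the number of active observations uniformly in $\{0,\dots,n'\}$, and choose standard normal inactive vectors. By the law of large numbers, Lemma 1 applies with exponent $5\gamma L^2$.

For every draw that gives a valid data set, put in the list the signed sums of $k$ posterior draws. The list has at most $2^k\lceil e^{10\gamma L^2n}\rceil$ members. By (ii), large $k$ and small $\gamma$ give the result. □

The next lemma passes from the auxiliary experiment to an unknown covariance matrix.

**Lemma 5.** *Consider $m$ observations from (2), with $p/m\to\kappa\in(0,1)$, where $(u,y)$ has a step distribution with $Eu=0$ and $Eu^2=1$. Let $F$ be the distribution of $(su,y)$, where $s=\sqrt{1-\kappa}$. For all $\epsilon,\eta>0$ there is a list of at most $e^{\epsilon m}$ vectors of $\mathcal X$, computed from $\mathcal X$ and the labels only, which w.h.p. contains $v$ with*

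$$\cos^2(v,e)\ge q_-(F,\kappa)-\eta .$$

*Proof. Step 1: a random basis.* Choose an orthonormal basis $Q$ of $\mathcal X$ as a function of $\mathcal X$. Independently draw a $p\times p$ Wishart factor $T$ with $m-2$ degrees of freedom and $\xi\sim\mathrm N_p(0,I)$. Put

$$\tilde X=QT+\mathbf 1\xi'/\sqrt m,\qquad \chi=|T^{-1}Q'e|^{-1},\qquad\theta=\chi T^{-1}Q'e,\qquad\zeta=\xi'\theta .$$

We claim that, given the $(u_i,y_i)$,

$$\tilde X=(\chi e+\zeta\mathbf 1/\sqrt m)\,\theta'+E(I-\theta\theta'),\tag{6}$$

where $\theta$ is uniform on the sphere, $\chi^2$ is chi-squared with $m-1-p$ degrees of freedom, $\zeta$ is standard normal, $E$ is a standard normal matrix, and all four are independent.

To see this, identify $\mathbf 1^\perp$ with $\mathbb R^{m-1}$. Let $Y=\chi e\theta'+E_0(I-\theta\theta')$, where $\chi,\theta$ have the stated distributions, $E_0$ is standard normal, $e$ is uniform on the sphere, and these are independent. The joint density of $(Y,\theta)$ is proportional to

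$$|Y\theta|^{-p}\exp(-\operatorname{tr}Y'Y/2).$$

The function $\det(Y'Y)^{1/2}|Y\theta|^{-p}$ is the density of $\theta$, relative to the uniform distribution, under which $Y\theta/|Y\theta|$ is uniform on the unit sphere of the column space of $Y$. So, given $Y$, the vector $e=Y\theta/|Y\theta|$ is uniform on that sphere. The marginal density of $Y$ is proportional to $\det(Y'Y)^{-1/2}\exp(-\operatorname{tr}Y'Y/2)$.

It follows that the column space of $Y$ is uniform. The coordinates of $Y$ in a basis of that space form a Wishart factor with $m-2$ degrees of freedom, independent of the space and of $e$. Conditioning on $e$ and using rotational invariance, $Y$ is distributed as $QT$. Adding $\mathbf 1\xi'/\sqrt m$ proves (6).

*Step 2: adjusting two scalars.* Let $\Xi$ consist of $\mathcal X$ and the $(u_i,y_i)$. The pair $(\chi,\zeta)$ is independent of $\Xi$. Let $\mu_0$ be the distribution of $(T,\xi)$. Given $\Xi$, define $\mu$ by reweighting $\mu_0$ with a function of $(\chi,\zeta)$, so that

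$$\chi=s|U|/\rho,\qquad\zeta=\sqrt m\,(s\bar u/\rho+b_0).$$

Here $p\rho^2\sim\chi^2_p$ and $b_0$ is uniform on $[0,m^{-2}]$, independently of each other and of $\Xi$.

Under $\mu$ we have $\chi^2/(m-p)\to1$ and $\zeta=O_P(1)$. The original density of $(\chi,\zeta)$ at such a point is $e^{-o_P(m)}$, while the new density is w.h.p. bounded by a power of $m$. Therefore

$$\log(d\mu/d\mu_0)\le o_P(m)\quad\text{under }\mu.\tag{7}$$

The reweighting leaves the distributions of $\Xi$, $\theta$ and $E$ unchanged. Put $w=\sqrt p\,\rho\theta$, which is standard normal. By (6), the entries of $\tilde Xw/\sqrt p$ are $su_i+\rho b_0$. Since the $F_h$ have bounded variation, removing the shift $\rho b_0$ changes the joint distribution by $O(1/m)$ in total variation. Thus, under $\mu$, the triple consisting of $w$, $\tilde X$ and the labels is within $o(1)$ of $\mathcal E(F,m)$.

*Step 3: returning to $\mathcal X$.* Fix a small $\epsilon'>0$. Make $\lceil e^{2\epsilon'm}\rceil$ draws of $(T,\xi)$ from $\mu_0$. For each draw, apply Lemma 4(b) to $\tilde X$ and the labels, with both of its constants equal to $\epsilon'$. For each resulting vector $b$, scaled to norm one, form

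$$\pm\sqrt{m-p}\;Q(T^{-1})'b .$$

Repeat this construction independently $k$ times. The final list consists of the nonzero sums of one vector from each repetition. Its size is at most $e^{\epsilon m}$ when $\epsilon'$ is small enough for the given $k$.

We may assume $q_0=q_-(F,\kappa)-\epsilon'>0$. By Lemma 1 and (7), w.h.p. repetition $i$ includes a draw $(T_i,\xi_i)$ with distribution $\mu$. These $k$ draws are conditionally independent given $\Xi$. By Step 2 and Lemma 4(b), w.h.p. repetition $i$ then supplies $v_i=\sqrt{m-p}\,Q(T_i^{-1})'b_i$ with $b_i'\theta_i\ge\sqrt{q_0}$. Hence

$$e'v_i=\sqrt{m-p}\;b_i'\theta_i/\chi_i\ge\sqrt{q_0}-o_P(1).$$

Put $S_i=v_1+\dots+v_i$ and $S_0=0$. Under $\mu_0$, each of the bounds

$$\sqrt{m-p}\,\|T^{-1}\|\le C_\kappa,\qquad\sqrt{m-p}\,|T^{-1}Q'S|\le(1+\epsilon')|S|$$

fails with probability at most $e^{-cm}$, uniformly over fixed $S\in\mathcal X$. The first is the standard bound on the least singular value (Davidson and Szarek, 2001), and the second is a chi-squared tail bound. By (7), both hold w.h.p. for $T_i$, with $S=S_{i-1}$.

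Thus $|v_i|\le C_\kappa$ and $S_{i-1}'v_i\le(1+\epsilon')|S_{i-1}|$, so that

$$|S_i|^2\le(|S_{i-1}|+1+\epsilon')^2+C_\kappa^2 .$$

By induction, $|S_k|\le(1+\epsilon')k+C_\kappa\sqrt k$. Therefore

$$\cos(S_k,e)\ge\frac{\sqrt{q_0}}{1+\epsilon'+C_\kappa/\sqrt k}-o_P(1).$$

Taking $k$ large and then $\epsilon'$ small proves the lemma. □

We now approximate a general $P$ from below. Divide $[-j,j)^2$ into dyadic squares of side $2^{-j}$. Choose a nonnegative function $g_j(u,y)$ that is constant on each square and zero outside them. By lower semicontinuity we can arrange that $g_j\le f$, that $g_j\to f$ almost everywhere for $du\,d\nu$, and that each square has rational mass under $g_j\,du\,d\nu$.

Put $\delta_j=1-\int g_j\,du\,d\nu$. Then $\delta_j\to0$, and we may assume $\delta_j>0$. Let $P_j$ have density $g_j/(1-\delta_j)$. Mark an observation as *regular* with probability $g_j(u,y)/f(u|y)$, and as *exceptional* otherwise. The regular pairs $(u,y)$ have distribution $P_j$.

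Let $h$ label the dyadic interval containing $y$. Under $P_j$, the pair $(u,h)$ has a step distribution, and $u$ and $y$ are independent given $h$. As $P$ and $j$ vary, only countably many such step distributions occur.

**Lemma 6.** *Let $\kappa_j\to\kappa$, $s_j\to\sqrt{1-\kappa}$ and $m_j\to0$. Let $F^j$ be the distribution of $(s_j(u-m_j),h)$ under $P_j$. Then all limit points of $q_\pm(F^j,\kappa_j)$ belong to $[q_-,q_+]$.*

*Proof.* The first two moments of $u$ under $P_j$ converge to those under $P$. Let $I_j$ be the function $I$ for $P_j$.

Conditioning on the mark changes $I(r)$ by at most the entropy of the mark. The exceptional observations contribute at most $(r/2)\int u^2(f-g_j)\,du\,d\nu$ to the conditioned information. Therefore $(1-\delta_j)I_j\to I$ uniformly on bounded intervals. By (5), $G(q;F^j,\kappa_j)$ converges locally uniformly on $[0,1)$ to $\Phi((1-\kappa)q/(1-q))$.

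Using $\nu$ in place of the $P_j$-marginal of $y$ in the reference measure can only increase $J_{F^j}(1)$. Thus, for large $j$,

$$J_{F^j}(1)\le E_{P_j}\{\log^+f(u|y)+C(1+u^2)\}.$$

This is bounded by (A). The maximizers therefore stay away from $1$, and the lemma follows. □

**Proof of Theorem 1.** *Proof of (a):* Put $s=\sqrt{1-\kappa}$. Draw $w\sim\mathrm N_p(0,I)$, and let $\theta=w/|w|$ and $\rho=|w|/\sqrt p$. Take $a=0$. Let $\Gamma$ have first column $s\theta/\rho$, and let its other columns be an orthonormal basis of $w^\perp$. Then $w'x/\sqrt p=su$. Uniformly in $b$,

$$R^2(b)=\frac{(1-\kappa)q}{1-\kappa q}+o_P(1),\qquad q=\cos^2(b,w).\tag{8}$$

Let $F^j$ be the distribution of $(su,h)$ under $P_j$. A sample from the present model can be built from $\mathcal E(F^j,N)$ as follows. Generate the marks, use the auxiliary observations in the regular positions, and generate their responses from $\nu$ conditioned on the label. Only the exceptional observations are missing.

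Compare an exceptional observation with an independent pair $x\sim\mathrm N_p(0,I)$, $y\sim\nu$. When $1/2\le\rho\le2$, the logarithm of the likelihood ratio is at most

$$\log^+f(u|y)+C(1+u^2)+\log(1/\delta_j).$$

By the law of large numbers, its sum over the exceptional observations is w.h.p. at most $\epsilon_jN$, where

$$\epsilon_j=2\int(f-g_j)\{\log^+f+C(1+u^2)+\log(1/\delta_j)\}\,du\,d\nu .$$

By (A) and dominated convergence, $\epsilon_j\to0$.

Let $\hat b$ be any estimate. By Lemma 1, w.h.p. it belongs to a list of size at most $e^{3\epsilon_jN}$ computed from $\mathcal E(F^j,N)$. Apply Lemma 4(a) with $\kappa'=\kappa-\sqrt{\epsilon_j}$. Under $F^j$ we have $1-Et^2\to\kappa$. So, for each large $j$, w.h.p.

$$\cos^2(\hat b,w)\le q_+(F^j,\kappa-\sqrt{\epsilon_j})+C'\epsilon_j^{1/4},$$

where $C'$ depends only on $\kappa$.

Letting $j\to\infty$, Lemma 6 gives $\cos^2(\hat b,w)\le q_++o_P(1)$. By (8), $R^2(\hat b)\le r_+/(1+r_+)+o_P(1)$. The maximum risk is at least the average risk over $w$, which proves (a).

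*Proof of (b):* If $u$ is normal and independent of $y$, then $r_-=0$ and every estimate satisfies the bound. We exclude this case. Set aside the last $\lceil\sqrt N\rceil$ observations.

For large $j$, put

$$N_1=\lfloor(1-\sqrt{\delta_j})N\rfloor,\qquad m=\lfloor(1-2\delta_j)N_1\rfloor,\qquad\kappa_j=\lim p/m<1 .$$

For every subset of size $m$ of the first $N_1$ observations, compute the list of Lemma 5. Use the step distribution of $(u,h)$ under $P_j$, with $u$ standardized, and use $\epsilon=\delta_j$ and $\eta=1/j$. Discard subsets for which the construction is undefined. Convert each vector $v$ to a direction $b$ by solving $Xb=v$ on its subset, and take the union of the lists. To avoid an empty list, add a direction obtained from a uniformly random unit vector in the centered column space of the first $N_1$ observations.

Counting the subsets shows that the logarithm of the size of the union is at most $C\delta_j\log(1/\delta_j)N$. Select one member by Lemma 2, using the $(\sqrt{\delta_j}+o(1))N$ unused observations that were not set aside. The ratio of the logarithm of the list size to this number tends to zero as $j\to\infty$.

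W.h.p. the first $N_1$ observations include $m$ regular ones. The first $m$ regular observations form a sample from (2) with $P_j$ in place of $P$. In the list for that subset, consider the vector with the largest $\cos^2(v,e)$. Lemma 5 bounds this cosine from below, and Lemma 3 converts it to $R^2$, with $\sigma^2=\operatorname{var}_{P_j}u$. This variance tends to one as $j\to\infty$.

By Lemmas 6 and 2, for every $\eta>0$ and all sufficiently large $j$, the selected direction satisfies w.h.p.

$$R^2\ge\frac{(1-\kappa)q_-}{1-\kappa q_-}-\eta=\frac{r_-}{1+r_-}-\eta.\tag{9}$$

This procedure depends on $P$ only through $j$, the rational number $\delta_j$ and the step distribution. These range over a countable set. Enumerate all the resulting procedures, and compute the first $\lfloor\log N\rfloor$ of them. Let $\hat b_N$ be selected from their outputs by Lemma 2, using the observations set aside.

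For each $P$ and $\eta$, a procedure satisfying (9) is eventually included. Hence w.h.p. $R^2(\hat b_N)\ge r_-/(1+r_-)-2\eta$. Every step is affine equivariant, so the distribution of $R^2(\hat b_N)$ does not depend on $(a,\Gamma)$. This proves (b).

*Proof of (c):* Let $M(r)=E\operatorname{var}(u\,|\,y,\sqrt r\,u+Z)$. This function is continuous, and $2I'(r)=M(r)$ (Guo et al., 2005). Thus

$$\Phi'(r)=\frac{1-\kappa}{1-\kappa+r}-M(r).\tag{10}$$

For $r>0$ this is strictly decreasing in $\kappa$. Comparing increments of $\Phi$ shows that $r_+(\kappa_2)\le r_-(\kappa_1)$ whenever $\kappa_1<\kappa_2$. The open intervals $(r_-(\kappa),r_+(\kappa))$ are therefore disjoint, and only countably many are nonempty. The last assertion follows from (a) and (b). □

**Proof of Theorem 2.** *Proof of (a):* SIR is affine equivariant, so its risk does not depend on $(a,\Gamma)$. Let $\mathcal S\subset\mathbb R^N$ be spanned by the centered slice indicators, and let $\Pi$ denote orthogonal projection.

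The vector $X\hat\beta_{\rm SIR}$ maximizes $|\Pi_{\mathcal S}v|/|v|$ over $\mathcal X$. It is therefore proportional to $\Pi_{\mathcal X}t$, where $t$ is a leading unit eigenvector of the compression of $\Pi_{\mathcal X}$ to $\mathcal S$. The dimension of $\mathcal S$ is bounded, and $\mathcal X\cap e^\perp$ is uniform. So this compression equals

$$\kappa I+(1-\kappa)(\Pi_{\mathcal S}e)(\Pi_{\mathcal S}e)'+o_P(1).$$

Also $|\Pi_{\mathcal S}e|^2\to\lambda_S>0$. It follows that $t=\pm\Pi_{\mathcal S}e/|\Pi_{\mathcal S}e|+o_P(1)$, and

$$\cos^2(\Pi_{\mathcal X}t,e)\to\frac{\lambda_S}{\kappa+(1-\kappa)\lambda_S}$$

in probability. Lemma 3 gives $R^2(\hat\beta_{\rm SIR})\to r_S/(1+r_S)$ in probability, which proves (a).

*Proof of (b):* Put $V(y)=\operatorname{var}(u|y)$ and $\bar V=EV(y)=1-\lambda$. Using the best linear predictor given $y$, and then Jensen's inequality,

$$M(r)\le E\frac{V(y)}{1+rV(y)}\le\frac{\bar V}{1+r\bar V}.\tag{11}$$

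Let $r>0$. The second inequality is an equality exactly when $V(y)$ is constant. The first is an equality exactly when, for almost every $y$, the regression of $u$ on $\sqrt r\,u+Z$ is linear.

If $k$ is the conditional density of $\sqrt r\,u+Z$, this regression equals $r^{-1/2}\{t+k'(t)/k(t)\}$. Linearity thus forces $k$ to be normal, and dividing characteristic functions shows that $u$ given $y$ is normal. By (2), equality throughout (11) is therefore equivalent to the normality condition in (b).

Finally,

$$\frac{1-\kappa}{1-\kappa+r}-\frac{\bar V}{1+r\bar V}=\frac{\kappa\bar V(r_0-r)}{(1-\kappa+r)(1+r\bar V)} .$$

Under the normality condition, (10) shows that this expression is $\Phi'(r)$. Then $r_0$ is the unique maximizer. Otherwise $\Phi'>0$ on $[0,r_0]$, and so $r_->r_0$.

*Proof of (c):* We have $r_S\le r_0\le r_-$. The first inequality is an equality exactly when $E(u|y)$ is constant on each slice. By (b), both are equalities exactly under the model stated in (c).

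In that model $r_S=r_-=r_+$, and Theorem 1 shows that SIR is asymptotically minimax. In every other case

$$\limsup\mathcal R_N(P)\le\frac1{1+r_-}<\frac1{1+r_S}.\qquad\square$$

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L., Zdeborová, L., 2019. Optimal errors and phase transitions in high-dimensional generalized linear models. Proceedings of the National Academy of Sciences 116, 5451–5460. Full version: arXiv:1708.03395.

Cook, R.D., 2007. Fisher lecture: dimension reduction in regression. Statistical Science 22, 1–26.

Cook, R.D., Forzani, L., 2008. Principal fitted components for dimension reduction in regression. Statistical Science 23, 485–501.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I. North-Holland, Amsterdam, pp. 317–366.

Davis, D., Díaz, M., Wang, K., 2021. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

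Dicker, L.H., 2013. Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. Electronic Journal of Statistics 7, 1806–1834.

Guo, D., Shamai, S., Verdú, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51, 1261–1282.

Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J., 2010. The communication complexity of correlation. IEEE Transactions on Information Theory 56, 438–449.

Huang, D., Tian, S., Lin, Q., 2023. On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Kiefer, J., Schwartz, R., 1965. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. Annals of Mathematical Statistics 36, 747–770.

Li, K.C., 1991. Sliced inverse regression for dimension reduction. Journal of the American Statistical Association 86, 316–327.

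Lin, Q., Li, X., Huang, D., Liu, J.S., 2021. On the optimality of sliced inverse regression in high dimensions. Annals of Statistics 49, 1–20.

Lin, Q., Zhao, Z., Liu, J.S., 2018. On consistency and sparsity for sliced inverse regression in high dimensions. Annals of Statistics 46, 580–610.

Maillard, A., Loureiro, B., Krzakala, F., Zdeborová, L., 2020. Phase retrieval in high dimensions: statistical and computational phase transitions. Advances in Neural Information Processing Systems 33.

Szretter, M.E., Yohai, V.J., 2009. The sliced inverse regression algorithm as a maximum likelihood procedure. Journal of Statistical Planning and Inference 139, 3570–3578.

Taheri, H., Pedarsani, R., Thrampoulidis, C., 2020. Sharp asymptotics and optimal performance for inference in binary models. Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics.

Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24, 3683–3710.

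Zhang, Y., Ji, H.C., Venkataramanan, R., Mondelli, M., 2026. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
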